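# The Approximation Threshold for Equitable Facility Location: Tight Bounds for the Kolm-Pollak Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Kolm-Pollak Equally-Distributed Equivalent (EDE) of travel distance lies between the mean and the maximum. Horton et al. showed that, once its parameter is fixed, it can be minimized through a linear proxy that solves about as quickly as the p-median model in experiments. We determine how far this tractability extends, for the uncapacitated model on undirected networks with $T$ residents and $k$ facilities. The mean and the maximum both admit constant-factor approximations, but the EDE does not. Unless P = NP, no polynomial-time algorithm achieves a ratio of $T^{2/3-\eta}$ for any $\eta>0$. This holds on planar networks, at every fixed level of inequality aversion, and with the parameter calibrated exactly. We give a rounding algorithm with ratio $O(T^{2/3})$, and show that the worst-case integrality gap of the proxy, measured in the EDE, is $\Theta(T^{2/3})$. If $(1+b\ln T)k$ facilities may be opened, where $0\le b<2/3$, the best exponent on general networks becomes exactly $2/3-b$, again unless P = NP.

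## 1. Introduction

Where a city places its grocery stores, clinics, and polling sites determines who has a short trip and who has a long one. Minimizing the average trip can strand a few residents, while minimizing the longest trip disregards everyone else. The Kolm-Pollak EDE, proposed for environmental justice applications by Sheriff and Maguire (2020), moves continuously from the first objective to the second as aversion to inequality grows.

Horton, Logan, Murrell, Skipper, and Speakman (2024) made this measure usable for planning. They fix its scaling parameter and rewrite the problem as a p-median model with exponential costs, which they call (KPL). On 500 U.S. cities, (KPL) took about as long to solve as the p-median model.

It is natural to hope for a guarantee behind these observations. The p-median relaxation has a constant integrality gap, and constant-factor algorithms are known for every benchmark in their study. Can the Kolm-Pollak model be given a similar guarantee and, if not, what is the best one possible?

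The answer is a cube law. Subtract the population $T$ from the objective of (KPL), and call the result the *excess*. If the optimal excess is $V^*\ge1$, a plan with excess $O((V^*)^3)$ can be found in polynomial time, and the exponent 3 cannot be lowered unless P = NP. Translated into the EDE, the best approximation ratio rises to $T^{2/3}$ and then falls back toward 3 as the excess grows. The model is therefore much harder to approximate than either of the two models between which it interpolates. We also determine the order of the integrality gap and the benefit of opening additional facilities.

## 2. Background and Literature Review

### 2.1 The Kolm-Pollak Facility Location Model

An instance consists of:

- residential areas $R$, with integer populations $p_r\ge1$ and total population $T$;
- candidate sites $S$, and a number $k$ of facilities to open;
- shortest-path distances $d$ in an undirected network containing $R$ and $S$;
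- a parameter $\kappa<0$, for which we write $\lambda:=-\kappa$ and $f(t):=e^{\lambda t}-1$.

A *plan* is a nonempty set $X\subseteq S$. Residents of area $r$ travel a distance $z_r:=\min_{s\in X}d_{r,s}$. The excess and the EDE of the plan are

$$
V(X):=\sum_{r\in R}p_rf(z_r),\qquad \mathcal K(X):=\frac1\lambda\ln\Big(1+\frac{V(X)}T\Big). \tag{1}
$$

The EDE is at least the mean distance. Since $e^{\lambda\mathcal K(X)}=\frac1T\sum_rp_re^{\lambda z_r}$, it also satisfies

$$
\mathcal K(X)\ \ge\ \max_r z_r-\frac{\ln T}{\lambda}. \tag{2}
$$

Let $V^*$ and $\mathcal K^*$ be the optimal values over plans with $k$ sites. The *ratio* of a plan $X$ is $\mathcal K(X)/\mathcal K^*$. Up to the additive constant $T$, the linear proxy of Horton et al. is

$$
\begin{aligned}
\text{(KPL)}\qquad\text{minimize}\quad&\sum_{r\in R}\sum_{s\in S}p_rf(d_{r,s})\,y_{r,s},\\
\text{subject to}\quad&\sum_{s}x_s=k;\qquad \sum_sy_{r,s}=1\quad\forall r;\\
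&y_{r,s}\le x_s,\qquad x_s,y_{r,s}\in\{0,1\}\quad\forall r,s.
\end{aligned}
$$

Its *relaxation* lets the variables range over $[0,1]$. Let $V_{LP}$ be the relaxed optimum, and let $\mathcal K_{LP}$ be the corresponding value in (1). The *integrality gap* is $\mathcal K^*/\mathcal K_{LP}$.

In applications, the user chooses an inequality aversion $\epsilon<0$, which is converted to $\kappa$ by the scaling factor

$$
\alpha(X):=\frac{\sum_rp_rz_r}{\sum_rp_rz_r^2}.
$$

We call an instance *calibrated* if $\kappa=\epsilon\,\alpha(X^*)$ for an optimal plan $X^*$. This is the state that the iterative procedure of Horton et al. aims to reach.

Running time is measured in the size of the data and of (KPL), with each coefficient $f(d_{r,s})$ written out to within a factor of two. Fixed parameters such as $\epsilon$ are rational.

### 2.2 Review of Existing Guarantees

The p-median relaxation can be rounded within a constant factor (Charikar et al., 2002; Charikar and Li, 2012), and a recent preprint places the approximation threshold of that problem at $1+2/e$ (OpenAI, 2026). On planar networks there is an approximation scheme (Cohen-Addad et al., 2019). The p-center problem with separate candidate sites has threshold 3 (Hochbaum and Shmoys, 1986). Constant factors are also known for the p-centdian problem (Alamdari and Shmoys, 2017) and for ordered medians with nonincreasing weights (Byrka et al., 2018).

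The closest result is due to Chakrabarty and Swamy (2019), who obtain a constant factor $c$ for monotone symmetric norms. They observe that this extends to symmetric convex objectives in the sense of Goel and Meyerson (2006): the plan is as good as the optimum after all of its distances are divided by $c$. The EDE is not homogeneous at a fixed $\kappa$, so this is not a constant ratio. It gives $1+V(X)\le(1+V^*)^c$, and hence a ratio of $O(T^{1-1/c})$, with $c$ well above 3.

A loss of three in distance also appears in the primal-dual method of Jain and Vazirani (2001). Archer et al. (2003) retain it with exactly $k$ facilities for linear costs, though not in polynomial time. Ahmadian et al. (2020) give a polynomial-time treatment of linear and quadratic costs. Our rounding does not use these methods. We know of no earlier determination of the threshold or the integrality gap for the Kolm-Pollak EDE.

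## 3. Lower Bounds for Equitable Facility Location

Proofs for this section and the next are collected in Appendix A.

### 3.1 Base Construction

We start from the covering gadget used for the p-center problem (see Hochbaum and Shmoys, 1986). We add a neighborhood that both calibrates the instance and controls where the logarithm in (1) is evaluated.

Fix $\epsilon<0$ and put $\kappa=\epsilon$. Take a set system on $n$ elements, each of which lies in some set, and an integer $k_0$ no larger than the number of sets. Take integers $L\ge2$, $P\ge0$, and $T\ge n+4nL(L-1)+P$. The *covering network* is built as follows.

- Each element is an area with one resident, and each set is a site. An edge of length $L$ joins each element to each set containing it.
- One further site, the *hub*, is joined by an edge of length $3L$ to one set in each component of this incidence graph.
- A dead-end street leaves the hub. It has $4nL(L-1)$ residents at distance $1/2$ and $P$ residents at distance $1$. All remaining residents live at the hub.

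Empty areas are omitted, and $k:=k_0+1$. A plan is *complete* if it contains the hub and a cover of the elements.

**Proposition 1.** *In a covering network:*

*(a) A complete plan gives every area its least possible distance. It has $\alpha=1$ and excess*
$$V_0:=nf(L)+4nL(L-1)f(1/2)+Pf(1).$$

*(b) Every other plan, of any size, has $V(X)\ge f(3L)$ and $\mathcal K(X)\ge3L-(\ln T)/\lambda$.*

In particular, if there is a cover of size $k_0$, the instance is calibrated and $V^*=V_0$.

### 3.2 The Linear Relaxation

Our first bound needs no complexity assumption.

**Theorem 2.** *Fix $\epsilon<0$. For every sufficiently large $T$ and every integer $m$ with $2\le m\le T^{2/3}$, there is a planar instance with $3m+2$ areas and $3m+1$ sites for which*
$$\mathcal K^*/\mathcal K_{LP}=\Omega(T^{2/3}/m).$$
*The implied constant depends only on $\epsilon$, and $\kappa=\epsilon\alpha$ for the distances of the relaxed optimum. Moreover, a branch-and-bound tree that branches on variables and uses only the relaxation needs at least $2^{m-1}$ leaves to prove any bound larger than $\mathcal K_{LP}$.*

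**Example 1.** Take $m=2$, $\epsilon=-1$, and one million residents. The instance has eight areas and seven sites, with $L=6$ and $P=0$. Then $\mathcal K_{LP}<0.00288$ and $\mathcal K^*>4.18$, so the gap exceeds 1,450. The p-median relaxation on the same network is off by only about 3%.

Most of these residents live at the hub. If they live at distance 1 instead, and $L=11$, then $\mathcal K_{LP}\approx1.12$ while $\mathcal K^*>19$.

### 3.3 Arbitrary Algorithms

Theorem 2 leaves room for cutting planes, other formulations, and heuristics. The following results apply to every polynomial-time method, even one that is required to succeed only for large $T$. They also allow the method to open more than $k$ facilities.

**Proposition 3.** *Fix $0\le b<c$. Let $L$, $P$, and $T$ be admissible parameters, computable in time polynomial in $n$, with $\ln n=(c+o(1))\ln T$. Unless P = NP, no polynomial-time algorithm finds a complete plan with at most $(1+b\ln T)k$ sites whenever a cover of size $k_0$ exists. For $b=0$, this holds on planar covering networks.*

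Different choices of the parameters give the next three statements. Each assumes P ≠ NP and holds for every fixed $\epsilon<0$ and $\eta>0$. When $b=0$, each holds on planar networks.

**Theorem 4.** *Fix $v>0$ and $0\le b<\min\{v,1\}$. No polynomial-time algorithm finds, for every calibrated instance with $T^v\le V^*\le2T^v$, a plan with at most $(1+b\ln T)k$ sites and excess at most $T^{3(v-b)-\eta}$.*

**Corollary 5.** *Fix $0\le b<2/3$. No polynomial-time algorithm that opens at most $(1+b\ln T)k$ sites has ratio $T^{2/3-b-\eta}$ on all calibrated instances.*

In the instances behind Corollary 5, the dimensionless quantity $\lambda\mathcal K^*$ is very small. In the Santa Rosa example of Horton et al. it is about $0.88$. The next theorem shows that a constant ratio is also impossible when this quantity is of order one.

**Theorem 6.** *Fix $0\le b<2/3$. No polynomial-time algorithm that opens at most $(1+b\ln T)k$ sites has ratio*
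$$(2-3b-\eta)\,\frac{\ln T}{|\epsilon|}$$
*on all calibrated instances with $\lambda\mathcal K^*\ge|\epsilon|$. In the hard instances, all but a vanishing fraction of residents travel exactly the same positive distance in the optimal plan.*

Horton et al. also evaluate a plan by recomputing $\alpha$ from its own distances. Doing so does not remove the difficulty.

**Proposition 7.** *Apart from the planarity claims, Corollary 5 and Theorem 6 remain true if ratios are measured by scoring each plan $X$ with $\kappa=\epsilon\,\alpha(X)$.*

## 4. Matching Guarantees

### 4.1 Rounding with Exactly $k$ Facilities

Let $(\mathbf x,\mathbf y)$ be a feasible solution of the relaxation, with objective value $W$.

**Theorem 8.** *In polynomial time, one can find a plan $X$ with exactly $k$ sites such that*
$$V(X)\le38\,W(1+2W)^2.$$
*The plan contains every site with $x_s=1$, so existing facilities may be held open.*

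A standard p-median rounding stretches distances by a constant factor. With exponential costs, that constant becomes the exponent of $W$, so we cannot afford a stretch larger than three. We therefore round at two scales simultaneously.

At the fine scale, we truncate distances at $1/\lambda$ and use the bundling and matching of Charikar and Li (2012). Costs are nearly linear in this range, so the stretch is harmless, and only $O(W)$ residents are expected to travel farther than $1/\lambda$. At the coarse scale, we give those residents a fallback route whose detour multiplies their cost by at most $(1+2W)^2$. Each scale imposes one laminar family of constraints, and two laminar families can be respected at once.

### 4.2 Rounding with Additional Facilities

We next combine the filtering and sampling ideas of Lin and Vitter (1992a,b). A direct expectation bound for about $\beta k$ sampled sites reduces the cubic term by a factor of order $e^{-\beta}$. Requiring the sample to serve all of the costliest areas improves this to $e^{-3\beta}$, which matches Theorem 4.

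**Theorem 9.** *There is an absolute constant $C\ge1$ such that, for every $\beta\ge1$, one can find in polynomial time a plan $X$ with at most $\beta k$ sites and*
$$V(X)\le C\,(W+e^{-3\beta}W^3).$$

**Corollary 10.** *For every $\beta\ge1$, one can find in polynomial time a plan with at most $\beta k$ sites that satisfies both*
$$\mathcal K(X)\le O\big(1+e^{-\beta}T^{2/3}\big)\,\mathcal K_{LP}
\qquad\text{and}\qquad
\mathcal K(X)\le3\mathcal K_{LP}+\frac{\max\{0,\,2\ln T-3\beta\}+O(1)}{\lambda}.$$

### 4.3 Summary

Theorem 2 and Corollary 10 show that the worst-case integrality gap is $\Theta(T^{2/3})$. With $\beta=1+b\ln T$, the first bound of Corollary 10 matches the exponent in Corollary 5. The second bound matches the leading constant in Theorem 6.

For plans with $k$ sites, substituting Theorems 4 and 8 into (1) gives Table 1.

| Size of the optimal excess | Achievable ratio | Impossible unless P = NP |
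|---|---|---|
| $0<v\le1/3$ | $O(T^{2v})$ | $T^{2v-\eta}$ |
| $1/3<v\le1$ | $O(T^{1-v}\ln T)$ | $o(T^{1-v}\ln T)$ |
| $v>1$ | $3+\frac2{v-1}+o(1)$ | $3+\frac2{v-1}-\eta$ |

*Table 1. Polynomial-time ratios for instances with $T^v\le V^*\le2T^v$, where $v$ is fixed.*

## 5. Discussion and Conclusions

The linear proxy gives the Kolm-Pollak model the same constraints as the p-median model, but not the same guarantees. Three conclusions follow.

1. *The gap of the relaxation is known up to a constant.* It is $\Theta(T^{2/3})$ in the worst case, and eight residential areas suffice to attain it.
2. *No efficient method has a better exponent.* Unless P = NP, rounding this relaxation is essentially as good as any polynomial-time algorithm.
3. *Additional facilities help slowly.* Under the same assumption, multiplying $k$ by any constant leaves the exponent at $2/3$. A constant ratio first becomes possible at about $\frac23k\ln T$ facilities.

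These are worst-case statements, and they are consistent with the solve times reported by Horton et al. They show that an explanation of those times must use more than planarity, moderate aversion, and accurate calibration. Our upper bounds do not cover capacities or budget constraints. Our lower bounds do not cover straight-line distances or the case in which every area is a candidate site, and the thresholds there may be smaller.

## Appendix A. Theorem and Proposition Proofs

### Proof of Proposition 1

An element is at distance $L$ from each set containing it. A path from the element to any other site begins with an edge of length $L$. It continues with either an edge of length $3L$ or at least two more edges of length at least $L$, so its length is at least $3L$. The areas on the street, including the one at the hub, are within distance 1 of the hub and at least $3L$ from every other site.

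A complete plan therefore minimizes every distance and has excess $V_0$. For such a plan,
$$\sum_rp_rz_r=nL+2nL(L-1)+P,\qquad \sum_rp_rz_r^2=nL^2+nL(L-1)+P.$$
Both sums equal $nL(2L-1)+P$, so $\alpha=1$.

Any other plan leaves either an element or the area at position $1/2$ at distance at least $3L$. Part (b) follows from (1) and (2). ∎

### Proof of Theorem 2

Take $m$ disjoint triangles. The elements are their $n=3m$ edges, and each vertex is the set of its two incident edges. Put
$$k_0=2m-1,\qquad P=0,\qquad L=\Big\lceil\frac{\ln T}{3\lambda}\Big\rceil+1.$$
For large $T$ we have $T>n+4nL(L-1)$. The network is planar, since it consists of $m$ hexagons and a street attached to the hub. A cover needs $2m$ sets, so no plan with $k$ sites is complete. Proposition 1 gives $\mathcal K^*\ge3$.

An *integral state* of a triangle opens two vertices and assigns each edge to an open endpoint. The *fractional state* opens each vertex to extent $1/2$ and splits each edge equally between its endpoints. Open the hub and assign the street to it. Put any two triangles in the fractional state and the rest in arbitrary integral states.

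The total opening is $1+3+2(m-2)=k$, so these solutions are feasible for the relaxation. They serve every area at its least possible distance. Hence $V_{LP}=V_0=O(mT^{1/3})$, the relaxed distances have $\alpha=1$, and
$$\mathcal K_{LP}\le\frac{V_0}{\lambda T}=O(mT^{-2/3}).$$

For the last claim we argue in the manner of Jeroslow (1974). A triangle *owns* its three opening variables and its six edge-to-endpoint assignment variables. Every other variable takes one fixed binary value in all the solutions above.

Suppose every leaf of a tree is infeasible or has value greater than $V_0$. Walk down from the root. At a branch on an unowned variable, follow its fixed value. At the first branch on a variable owned by a given triangle, both values are consistent with some integral state. Choose either child, commit the triangle to a consistent state, and follow that state at later branches.

While at least two triangles are uncommitted, the current node admits one of the solutions above, so it is not a leaf. Every walk therefore makes at least $m-1$ free choices. Different sequences of choices reach different leaves. ∎

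### Proof of Proposition 3

Since $L\le T\le n^{O(1)}$, the instances have polynomial size. Set systems with bounded $n$ can be solved directly.

Let $b=0$. Vertex cover in planar graphs is NP-complete (Garey et al., 1976). Take the edges of a planar graph as elements and its vertices as sets. The incidence graph is a subdivision of the graph. Joining the hub to one vertex of each component, and attaching the street, preserves planarity. A complete plan with at most $k_0+1$ sites contains a vertex cover of size at most $k_0$. Running the algorithm for its time bound and checking the output would therefore decide the problem.

Let $b>0$. For every $\gamma>0$, it is NP-hard to approximate set cover on $n$ elements within $(1-\gamma)\ln n$ (Dinur and Steurer, 2014). Choose a constant $k_1$ with $(b/c)(1+1/k_1)<1$. If the minimum cover has fewer than $k_1$ sets, find it by enumeration. Otherwise, run the algorithm for every $k_0$ and keep the smallest cover found. When $k_0$ is the minimum size, the cover found has at most
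$$(1+b\ln T)(k_0+1)\le\Big(\frac bc+o(1)\Big)\Big(1+\frac1{k_1}\Big)k_0\ln n$$
sets. This would imply P = NP. ∎

### Proof of Theorem 4

Choose a rational $c$ with $b<c<\min\{v,1,b+\eta/3\}$. Put $P=0$, and choose an integer $L$ with
$$\lambda L=(v/c-1)\ln n+O(1).$$
Then $V_0=\Theta(ne^{\lambda L})=\Theta(n^{v/c})$. For large $n$, choose an integer $T$ with $T^v\le V_0\le2T^v$. We have $T=\Theta(n^{1/c})$, which exceeds $n+4nL(L-1)$ because $c<1$.

If a cover of size $k_0$ exists, the instance is calibrated and $V^*=V_0$. An incomplete plan has excess at least $f(3L)=\Theta(T^{3(v-c)})$, which exceeds $T^{3(v-b)-\eta}$ for large $T$. The algorithm would thus return a complete plan, contrary to Proposition 3. ∎

### Proof of Corollary 5

Apply Theorem 4 with $v=1/3+b+\eta/2$. On its instances, $\lambda\mathcal K^*\le2T^{v-1}$. A plan with ratio $T^{2/3-b-\eta}$ therefore has $\lambda\mathcal K(X)\le2T^{-\eta/2}$. For large $T$, this gives
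$$V(X)\le T\le T^{1+\eta/2}=T^{3(v-b)-\eta},$$
which Theorem 4 rules out. ∎

### Proof of Theorem 6

Choose a rational $c$ with $b<c<\min\{2/3,\,b+\eta/3\}$, and put $T=\lceil n^{1/c}\rceil$. Choose an integer $L$ with
$$\lambda L=\ln\frac{T}{n\ln T}+O(1),$$
and let $P=T-n-4nL(L-1)$. No one lives at the hub, and $P/T\to1$.

If a cover of size $k_0$ exists, the instance is calibrated, and
$$e^{\lambda\mathcal K^*}=e^\lambda+\frac nT\Big[e^{\lambda L}-e^\lambda-4L(L-1)\big(e^\lambda-e^{\lambda/2}\big)\Big].$$
For large $T$, the second term is positive and is $O(1/\ln T)$. Thus $1\le\mathcal K^*\le1+o(1)$, and $\lambda\mathcal K^*\ge\lambda=|\epsilon|$. An incomplete plan has
$$\lambda\mathcal K(X)\ge3\lambda L-\ln T=(2-3c-o(1))\ln T.$$
Since $2-3c>2-3b-\eta$, the algorithm would return a complete plan, contrary to Proposition 3. ∎

### Proof of Proposition 7

Join the hub to every set by an edge of length $3L$. Apart from planarity, Propositions 1 and 3 are unaffected, and every element is now at distance $4L$ from the hub.

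In the instances of Corollary 5, raise $P$ to $16nL^3$ while keeping $T$ fixed. This is possible because $c<1$, and it changes $V_0$ by a factor of $1+o(1)$. In the instances of Theorem 6, $P$ is already larger than this. Complete plans have $\alpha=1$, so rescoring does not change their value, and the rescored optimum is at most $\mathcal K^*$.

Let $X$ be incomplete. If $X$ omits the hub, its score is at least its mean distance, which is at least $3L(1-n/T)=3L-o(1)$. If $X$ contains the hub, put $Z=nL(2L-1)+P$. Then $\sum_rp_rz_r\ge Z$ and $\sum_rp_rz_r^2\le Z+16nL^2$, so $1/\alpha(X)\le1+1/L$. By (2), the score of $X$ is at least
$$3L-\Big(1+\frac1L\Big)\frac{\ln T}\lambda=3L-\frac{\ln T}\lambda-O(1),$$
because $L=\Theta(\ln T)$.

In both families, $3L-(\ln T)/\lambda=\Omega(\ln T)$. The $O(1)$ loss is therefore negligible, and a plan with the stated ratio must again be complete. ∎

### Notation for Theorems 8 and 9

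Rescale distances so that $\lambda=1$. Define
$$w_r:=\sum_sf(d_{r,s})y_{r,s},\qquad \tau_r(t):=\sum_{s:\,d_{r,s}>t}y_{r,s},\qquad B(r,t):=\{s\in S:d_{r,s}\le t\},$$
and write $x(B):=\sum_{s\in B}x_s$. Then $W=\sum_rp_rw_r\ge\sum_rw_r$, and
$$x(B(r,t))\ge1-\tau_r(t),\qquad \int_0^\infty\tau_r(t)\,dt\le\int_0^\infty e^t\tau_r(t)\,dt\le w_r. \tag{3}$$

We state constants for exact arithmetic. The proofs use $w_r$ only as an upper bound on $\sum_sf(d_{r,s})y_{r,s}$, so rational approximations within a factor of two change only the absolute constants.

### Proof of Theorem 8

A family of sets is *laminar* if any two members are nested or disjoint. The incidence matrix of a union of two laminar families is totally unimodular (Edmonds, 1970). This has the following consequence; see also Budish et al. (2013).

> Let $\mathcal L_1$ and $\mathcal L_2$ be laminar families on $S$, and let $\mathbf x\in[0,1]^S$ be rational. There is a random set $X$ with $\Pr[s\in X]=x_s$ for all $s$, which always satisfies $\lfloor x(B)\rfloor\le|X\cap B|\le\lceil x(B)\rceil$ for all $B\in\mathcal L_1\cup\mathcal L_2$. Such a distribution, with polynomial support, can be computed in polynomial time.

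For a member $B$ of either family, it follows that $\Pr[X\cap B=\emptyset]=\max\{0,1-x(B)\}$. By (3),
$$\Pr[z_r>t]\le\tau_r(t)\qquad\text{whenever }B(r,t)\in\mathcal L_1\cup\mathcal L_2. \tag{4}$$
To construct the two families, order the areas by nondecreasing $w_r$.

**Coarse scale.** Let $D$ be the least $t\ge0$ with $\sum_r\tau_r(t)\le1/2$. If $D>0$, more than half a unit of assignment has length at least $D$, so $W\ge f(D)/2$. In either case,
$$e^D\le1+2W. \tag{5}$$

Scan the areas in order, and make an area a *leader* if no earlier leader is within distance $2D$. Every area $r$ then has a leader $\ell(r)$, possibly itself, with $d_{r,\ell(r)}\le2D$ and $w_{\ell(r)}\le w_r$. The balls $B(\ell,D)$ of distinct leaders are disjoint. Hence
$$\mathcal L_1:=\{B(\ell,t):\ell\text{ a leader},\ 0\le t\le D\}\cup\{S\}$$
is laminar.

**Fine scale.** Let $\bar d:=\min\{d,1\}$, which satisfies the triangle inequality, and let $\bar z_r:=\min\{z_r,1\}$. Scan the areas again, and make $r$ an *anchor* if no earlier anchor is within $\bar d$-distance $4w_r$. Every area $r$ then has an anchor $a(r)$ with $\bar d_{r,a(r)}\le4w_r$ and $w_{a(r)}\le w_r$.

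Suppose there are at least two anchors. Let $g_a$ be half the $\bar d$-distance from anchor $a$ to the nearest other anchor, and let $U_a:=\{s:d_{a,s}<g_a\}$. These sets are disjoint. Distinct anchors satisfy $\bar d_{a,a'}>4\max\{w_a,w_{a'}\}$, so $g_a>2w_a$. Markov's inequality gives
$$x(U_a)\ge1-w_a/g_a>1/2.$$
Repeatedly match the two $\bar d$-closest unmatched anchors, until at most one is left. If there is only one anchor, put $g_a=1$ and match nothing. In both cases,
$$\mathcal L_2:=\{B(a,t):a\text{ an anchor},\ 0\le t<g_a\}\cup\{U_a\cup U_{a'}:a,a'\text{ matched}\}$$
is laminar.

Draw $X$ from the resulting distribution. It has exactly $k$ sites because $S\in\mathcal L_1$, and it contains every site with $x_s=1$.

**Truncated distances.** We claim that $\bar z_a\le5g_a$ for every anchor $a$. This is trivial if there is only one. Otherwise, let $a'$ be the anchor nearest to $a$, and let $\{u,u'\}$ be the first matched pair that contains $a$ or $a'$. Both $a$ and $a'$ were available when this pair was chosen. Hence $\bar d_{u,u'}\le2g_a$, and so $g_u,g_{u'}\le g_a$. Since $x(U_u\cup U_{u'})>1$, this union contains an open site. Its $\bar d$-distance from $a$ is at most $2g_a+2g_a+g_a$, which proves the claim.

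Consequently $\bar z_a\le5\min\{z_a,g_a\}$. By (3) and (4),
$$\mathbb E\,\bar z_a\le5\int_0^{g_a}\Pr[z_a>t]\,dt\le5w_a.$$
For every area $r$, we obtain
$$\mathbb E\,\bar z_r\le4w_r+5w_{a(r)}\le9w_r. \tag{6}$$

**Leaders.** For every leader $\ell$, (3) and (4) give
$$\mathbb E\,f(\min\{z_\ell,D\})=\int_0^De^t\Pr[z_\ell>t]\,dt\le w_\ell. \tag{7}$$
Let $\mathcal E$ be the event that $z_\ell\le D$ for all leaders. By (4) and the choice of $D$, $\Pr[\mathcal E]\ge1/2$.

**Combining the scales.** Suppose $\mathcal E$ holds. If $z_r\le1$, then $f(z_r)\le2\bar z_r$. If $z_r>1$, then $\bar z_r=1$ and $z_r\le2D+z_{\ell(r)}$, so
$$f(z_r)\le e^{2D}e^{z_{\ell(r)}}=e^{2D}\big(\bar z_r+f(z_{\ell(r)})\big).$$
Thus, on $\mathcal E$, we have $V(X)\le e^{2D}Y$, where
$$Y:=\sum_rp_r\Big(2\bar z_r+f(\min\{z_{\ell(r)},D\})\Big).$$
By (6), (7), and $w_{\ell(r)}\le w_r$, we have $\mathbb E\,Y\le19W$. Since $Y\ge0$, it follows that $\mathbb E[Y\mid\mathcal E]\le38W$. By (5), the best plan in the support has $V(X)\le38W(1+2W)^2$. ∎

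### Proof of Theorem 9

If $\beta<4$ or $W=0$, the result follows from Theorem 8 with a large enough $C$. If $\beta k\ge|S|$, open every site. Otherwise, put
$$h:=\lfloor\beta\rfloor-2\ge2,\qquad q:=e^{1-h}\le\min\{1,e^{4-\beta}\}.$$
For $0<\theta<1$, let $t_r(\theta)$ be the least $t\ge0$ with $\tau_r(t)\le\theta$, and write $B_r(\theta):=B(r,t_r(\theta))$. By (3) and Markov's inequality,
$$x(B_r(\theta))\ge1-\theta,\qquad f(t_r(\theta))\le w_r/\theta. \tag{8}$$

**Fallback sites.** Scan the balls $B_r(1/2)$ by nondecreasing radius, and keep each one that is disjoint from those already kept. By (8), at most $2k$ are kept. Open one site in each. Every ball meets a kept ball of no larger radius, so $z_r\le3t_r(1/2)$. Hence
$$f(z_r)\le(1+2w_r)^3-1\le6w_r(1+2w_r)^2. \tag{9}$$

**Sampled sites.** Also open $hk$ independent draws from the distribution $\mathbf x/k$. At most $\beta k$ sites are now open. The draws miss a set $B$ with probability at most $e^{-hx(B)}$. Let $I_r$ and $J_r$ indicate that they miss $B_r(1/2)$ and $B_r(1/h)$, respectively. Then $\mathbb E\,I_r\le e^{-h/2}$ and $\mathbb E\,J_r\le q$.

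Call an area *costly* if $w_r>2qW$. There are at most $1/(2q)$ costly areas. If $J_r=0$ for all of them, then (8) and (9) give
$$V(X)\le Y:=\sum_rp_rw_r\Big(2+hI_r+6(1+4qW)^2J_r\Big).$$
Since $he^{-h/2}<1$, we have $\mathbb E\,Y\le Y_0:=3W+6qW(1+4qW)^2$. Therefore
$$\Phi:=\sum_{r\text{ costly}}J_r+\frac{Y}{3Y_0}$$
has expectation at most $5/6$.

The function $\Phi$ is affine in the indicators, and their conditional expectations are explicit. Fixing the draws one at a time, without increasing the conditional expectation, gives an outcome with $\Phi<1$ in polynomial time. In this outcome, $J_r=0$ for every costly area, and
$$V(X)\le3Y_0\le45W+576\,q^3W^3\le576\,e^{12}\big(W+e^{-3\beta}W^3\big).\qquad∎$$

### Proof of Corollary 10

Apply Theorem 9 to an optimal solution of the relaxation. Put $u:=V_{LP}/T$ and $M:=e^{-\beta}T^{2/3}$. Then
$$e^{\lambda\mathcal K_{LP}}=1+u,\qquad e^{\lambda\mathcal K(X)}\le1+Cu+CM^3u^3.$$
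Bernoulli's inequality gives $1+\theta u\le(1+u)^{\max\{1,\theta\}}$ for $\theta\ge0$. Hence
$$1+Cu+CM^3u^3\le(1+Cu)(1+CMu)^3\le(1+u)^{C+3+3CM},$$
and taking logarithms proves the first bound. The second follows in the same way from
$$1+Cu+CM^3u^3\le C\max\{1,M^3\}\,(1+u)^3,$$
since $\ln M^3=2\ln T-3\beta$. ∎
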